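\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Lip}{\mathrm{Lip}}
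\newcommand{\Loc}{\mathrm{Loc}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title[Operator learning of local problems]{Operator Learning of Local Problems:\\
The Stability Constant as Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Storing a generic Lipschitz operator to accuracy $\epsilon$ takes a number of bits that is exponential in $1/\epsilon$. A central question in operator learning is which structure removes this curse of parametric complexity, short of smoothness or of a convergent numerical scheme that a network can emulate. We show that locality and stability are enough. We consider problems made of a linear balance law and a pointwise constraint, and assume that the distance of an admissible field from the solution is at most $\Lambda$ times its residual. The constraint is an arbitrary set: it need not be monotone, convex, continuous, or a graph. Every Lipschitz observable of such a problem is approximated, uniformly over H\"older inputs, by a ReLU neural operator encoded by $(2/\epsilon)^{\Lambda^C}$ bits. The form of this bound is optimal. For systems of a fixed size in two dimensions, the metric entropy and the sample complexity of the class are both $\epsilon^{-\Lambda^{\Theta(1)}}$. The stability constant thus acts as an effective dimension, and the exponential curse is recovered at $\Lambda=1/\epsilon$.
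\end{abstract}

\maketitle

\section{Introduction}

Most operators that one wants to learn in the sciences are defined implicitly. An input function enters a system of equations, and the output is read off from the solution. A neural operator replaces this procedure by an explicit map with tunable parameters. A basic question is how large this map must be to reach accuracy $\epsilon$; see \cite{KLS} for a review.

For operators known only to be Lipschitz, the answer is discouraging. Lanthaler and Stuart \cite{LS} identified a curse of parametric complexity for standard architectures. Lanthaler \cite{L} showed that it is information-theoretic: the metric entropy of the class is exponential in a power of $1/\epsilon$, so that no choice of activation reduces the number of bits needed. The corresponding curse of data complexity is now understood in detail \cite{KLM,AGM,AMP,Liu}.

Algebraic rates have been obtained in two main ways. The first uses smoothness in the input, such as holomorphy \cite{CDS,HWZ} or Barron regularity \cite{CGHL}. The second starts from a convergent numerical scheme and emulates it by a network. Recent examples are \cite{FOW,Sch}, and \cite{KBK} gives a general method for compiling algorithms into networks. The emulation approach explains the efficiency of a network by that of an algorithm, which has to be found for each equation and usually requires regular coefficients. The paper \cite{L} ends by asking which properties of an operator make it efficiently approximable. Closely related questions are posed in \cite{AGM,BFN}.

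Rough coefficients have been studied in numerical homogenization. For linear elliptic equations, spaces of local solutions are nearly finite-dimensional \cite{BH,BL}, and this underlies data-efficient learning \cite{BHT}. For nonlinear equations, localized multiscale methods are analyzed under strong monotonicity or convexity in \cite{BV,LP}. Dictionaries of local solutions are combined with a Schwarz iteration in \cite{CLLW}.

The present work starts from two features that many equations share, whether or not they have any of the structures above:
\begin{enumerate}[(i)]
\item They are \emph{local}. Following Tartar \cite{T}, they can be split into linear balance laws and a pointwise constitutive relation.
\item They are \emph{stable}, in the sense that the error is bounded by a multiple of the residual. This is the usual a posteriori estimate of numerical analysis \cite{RV}.
\end{enumerate}
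Neither feature offers a way to compute the solution. We show that together they force the existence of a small network, and that the constant in (ii) governs its size.

\para{Main contributions}
\begin{itemize}
\item We prove that every Lipschitz observable of a stable local problem is approximated by ReLU neural operators of algebraic size (Theorem \ref{thm:main}). No regularity of the constitutive relation is assumed, and no monotonicity, convexity or comparison principle.
\item Since no convergent iteration is available in this generality, we construct one. It is a recursive list-decoding procedure, which solves a nonconvex assembly problem with exponentially many configurations in polynomial time (Section \ref{sec:decode}).
\item We prove a lower bound of the same form. The exponent of the metric entropy lies between two positive powers of the stability constant (Theorem \ref{thm:entropy}), and so does that of the sample complexity (Corollary \ref{cor:samples}). This law connects algebraic rates with the exponential curse of \cite{L}.
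\end{itemize}

\para{Overview}
Section \ref{sec:main} defines the model class and derives the main results from three propositions. Section \ref{sec:tiles} shows that solutions have few local states, Section \ref{sec:decode} assembles a solution from these states, and Section \ref{sec:lower} gives the construction for the lower bound. Section \ref{sec:conclusion} concludes. Two routine arguments are placed in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Local problems and their observables}

\begin{setting}[Inputs]
Fix $d,\ell,m\in\mathbb N$ and $s\in(0,1]$. Distances on the torus $\T^d=\R^d/\Z^d$ and between input values are measured in the maximum norm. Let
\[
\cB=C(\T^d;[-1,1]^\ell),\qquad
\cK=\{v\in\cB : |v(x)-v(x')|\le |x-x'|^s \text{ for all } x,x'\}.
\]
For a Banach space $\cY$, let $\Lip_1(\cB;\cY)$ be the set of maps $\cB\to\cY$ that are bounded by $1$ and $1$-Lipschitz for the sup-norm on $\cB$. Approximation errors are measured uniformly over $\cK$.
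\end{setting}

Throughout, $\Lambda\ge2$. The letters $C,c>0$ denote constants that depend only on $d,\ell,m,s$ and may change from line to line. For a class $\mathsf A$ of real-valued operators, $\cH(\mathsf A;\epsilon)$ is the base-2 logarithm of its $\epsilon$-covering number in $C(\cK)$. For comparison with what follows, \cite[Section 3.2]{L} gives
\begin{equation}\label{eq:curse}
\cH(\Lip_1(\cB;\R);\epsilon)\ge\exp(c\,\epsilon^{-d/s})\qquad\text{for small }\epsilon .
\end{equation}

A \emph{field} is a pair $U=(g,\sigma)\in L^2(\T^d;\R^m\times\R^{m\times d})$. We write $\|U\|$ for its $L^2$-norm and $\|U\|_O$ for the norm on a subset $O$. For $\phi\in H^1(\T^d;\R^m)$, let $D\phi=(\phi,\nabla\phi)$.

\begin{definition}[Local problem]
A local problem consists of
\begin{itemize}
\item arbitrary sets $\cC(x,y)\subset\R^m\times\R^{m\times d}$, for $x\in\T^d$ and $y\in[-1,1]^\ell$, and
\item a closed subspace $W\subset H^1(\T^d;\R^m)$ that is invariant under multiplication by scalar Lipschitz functions.
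\end{itemize}
A field $U$ is \emph{$v$-admissible} if $U(x)\in\cC(x,v(x))$ almost everywhere. Its \emph{residual} is
\[
\res(U)=\sup\{\langle U,D\phi\rangle : \phi\in W,\ \|D\phi\|\le1\}.
\]
A \emph{solution} for the input $v$ is a $v$-admissible field with residual zero.
\end{definition}

A solution thus satisfies the $m$ balance laws $\dv\sigma=g$ weakly. The space $W$ carries the domains and boundary conditions. For instance, it can be a product of spaces $H^1_0(\Omega_i)$ with arbitrary open sets $\Omega_i$.

\begin{definition}[Stability]
A local problem is \emph{$\Lambda$-stable} if every $v\in\cB$ has a solution $U_v$ with $\|U_v\|\le\Lambda$ and
\begin{equation}\label{eq:stable}
\|U-U_v\|\le\Lambda\,\res(U)\qquad\text{for all $v$-admissible }U .
\end{equation}
\end{definition}

Estimate \eqref{eq:stable} compares admissible fields with the solution only, and not with each other.

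\begin{definition}[Model class $\Loc_\Lambda$]
The class $\Loc_\Lambda(\cY)$ consists of all $\cG\in\Lip_1(\cB;\cY)$ of the form $\cG(v)=\cR U_v$, where $U_v$ solves some $\Lambda$-stable local problem and $\cR$ is a linear map from fields to $\cY$ of norm at most $\Lambda$. We write $\Loc_\Lambda=\Loc_\Lambda(\R)$.
\end{definition}

Locality is the essential restriction. If $\cC$ could depend on all of $v$, then singleton constraints would produce every element of $\Lip_1(\cB;\R)$.

\begin{example}[Quasilinear systems]\label{ex:pde}
Let
\[
\mathcal A(u,v)=-\dv a(x,v,u,\nabla u)+b(x,v,u,\nabla u).
\]
Here $a,b$ are Carath\'eodory functions, bounded by $\lambda\ge2$ at $(u,\nabla u)=0$ and $\lambda$-Lipschitz in $(u,\nabla u)$. The numbers of equations and unknowns may differ. Suppose that each $v\in\cB$ has a solution $u_v$ of $\mathcal A(u_v,v)=0$ with
\begin{equation}\label{eq:apost}
\|u_v\|_{H^1}\le\lambda,\qquad
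\|u-u_v\|_{H^1}\le\lambda\|\mathcal A(u,v)\|_{H^{-1}}\quad\text{for all }u\in H^1 .
\end{equation}
Then $(u_v,\nabla u_v)$ is part of the solution of a $C\lambda^3$-stable local problem (Appendix \ref{app:pde}). If $v\mapsto u_v$ is Lipschitz into $L^2$ or $H^1$, then a constant multiple of it belongs to the model class.

Condition \eqref{eq:apost} holds for strongly monotone problems. It also holds for indefinite, sign-changing and overdetermined problems whenever $\mathcal A(\cdot,v)$ has a Lipschitz inverse on its range. No bound on the oscillation of $a$ in $x$ enters, although finite elements can converge arbitrarily slowly in this generality \cite{BO}.
\end{example}

\subsection{Approximation by neural operators}

A ReLU network is \emph{encoded by $B$ bits} if its graph and its rational weights are specified, in a fixed standard format, by a string of length at most $B$. In particular, it has at most $B$ neurons and weights.

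\begin{theorem}[Locality and stability remove the curse]\label{thm:main}
Let $\cG\in\Loc_\Lambda(\cY)$ and $\epsilon\in(0,1)$. There are a uniform grid $x_1,\dots,x_P$ in $\T^d$, elements $y_1,\dots,y_J\in\cY$ of norm at most $\Lambda^2$, and a ReLU network $\psi:[-1,1]^{\ell P}\to[0,1]^J$ encoded by $(2/\epsilon)^{\Lambda^C}$ bits, such that
\[
\sup_{v\in\cK}\Big\|\cG(v)-\sum_{j=1}^J\psi_j\big(v(x_1),\dots,v(x_P)\big)\,y_j\Big\|_{\cY}\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $n$ be the smallest power of two that is large enough for Proposition \ref{prop:circuit} and satisfies $2n^{-s}+\Lambda/n\le\epsilon/2$. Then $n\le(2\Lambda/\epsilon)^C$. Use the grid of mesh $1/n$.

Let $v\in\cK$. Round its nodal values to $n^{-1}\Z^\ell\cap[-1,1]^\ell$, in any way that changes each by at most $1/n$, and let $\bar v$ be the multilinear interpolant of the result. Then $\|v-\bar v\|_\infty\le2n^{-s}$.

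Propositions \ref{prop:tiles} and \ref{prop:circuit} give fields $\tau_1,\dots,\tau_J$ of norm at most $\Lambda$, and a Boolean circuit, with both $J$ and the circuit size at most $n^{\Lambda^C}$. From the rounded values, the circuit computes $f\in\{0,1\}^J$ with $\|\sum_jf_j\tau_j-U_{\bar v}\|\le1/n$. With $y_j=\cR\tau_j$, we get
\[
\Big\|\cG(v)-\sum_jf_jy_j\Big\|_{\cY}\le 2n^{-s}+\Lambda/n\le\epsilon/2 .
\]
Apply Lemma \ref{lem:relu} with $p=\ell n^d$ and $S=\lceil2p(J\Lambda^2+1)/\epsilon\rceil$. The network output is an average of $S$ vectors. All but $p$ of them give error at most $\epsilon/2$, and the others give error at most $J\Lambda^2+1$. The total error is therefore at most $\epsilon$. The number of bits is at most $n^{\Lambda^C}\le(2/\epsilon)^{\Lambda^{C'}}$.
\end{proof}

\subsection{The metric entropy of the model class}

\begin{theorem}[Stability as effective dimension]\label{thm:entropy}
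\leavevmode
\begin{enumerate}[(a)]
\item For all $\Lambda\ge2$ and $\epsilon\in(0,1)$, we have $\cH(\Loc_\Lambda;\epsilon)\le(2/\epsilon)^{\Lambda^C}$.
\item Let $d=\ell=2$ and $m=68$. There are constants $c,C,\Lambda_0>0$ such that
\[
\epsilon^{-\Lambda^c}\le\cH(\Loc_\Lambda;\epsilon)\le\epsilon^{-\Lambda^C}
\qquad\text{for all }\Lambda\ge\Lambda_0,\quad 0<\epsilon\le1/\Lambda .
\]
\end{enumerate}
\end{theorem}

For fixed $\Lambda$, the entropy is algebraic, in contrast with \eqref{eq:curse}. By (b), its exponent must grow like a power of $\Lambda$, although the dimension and the number of equations are fixed. At $\Lambda=1/\epsilon$ the entropy exceeds $\exp(\epsilon^{-c})$. As in \cite{L}, the lower bound applies to every bit-encoded architecture, whatever its activation.

\begin{proof}
(a) Apply Theorem \ref{thm:main} with accuracy $\epsilon/2$, and round each $y_j\in\R$ to accuracy $\epsilon/(2J)$. The resulting operator is determined by $(2/\epsilon)^{\Lambda^C}$ bits. The operators with descriptions of this length form an $\epsilon$-cover.

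(b) The upper bound follows from (a). For the lower bound, let $C_0\ge4$ be the constant of Proposition \ref{prop:lower}. Set $k=\lfloor\Lambda^{1/C_0}\rfloor$, and let $L$ be maximal with $56^{-L}/(24k)\ge5\epsilon$. For large $\Lambda_0$ we have $120k\epsilon\le\epsilon^{1/2}$, so that $L\ge c\log(1/\epsilon)$. Proposition \ref{prop:lower} yields $2^{2^{kL}}$ elements of $\Loc_\Lambda$ at mutual distance at least $5\epsilon$. Hence
\begin{equation}\label{eq:count}
\cH(\Loc_\Lambda;\epsilon)\ge2^{kL}\ge2\epsilon^{-\Lambda^c},
\end{equation}
after decreasing $c$ and increasing $\Lambda_0$.
\end{proof}

\begin{remark}
Part (a) also holds for the operators in $\Loc_\Lambda(L^2(\T^d))$ that satisfy $\|\cG(v)\|_{H^1}\le1$. To see this, replace each $y_j$ by its rounded averages over cells of side $c\epsilon$, and use the Poincar\'e inequality.
\end{remark}

\subsection{Data complexity}

Let $\cS_\Lambda(\epsilon)$ be the least $M$ with the following property. There is an estimator $\hat\cG$, based on $M$ independent pairs $(v_i,\cG(v_i))$ with $v_i\sim\mu$, such that $\mathbb E\|\hat\cG-\cG\|_{L^1(\mu)}\le\epsilon$ for every probability measure $\mu$ on $\cK$ and every $\cG\in\Loc_\Lambda$. The estimator knows neither $\mu$ nor the equation.

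\begin{corollary}\label{cor:samples}
Both parts of Theorem \ref{thm:entropy} hold with $\cS_\Lambda(\epsilon)$ in place of $\cH(\Loc_\Lambda;\epsilon)$.
\end{corollary}

\begin{proof}
Take a minimal $\epsilon/4$-cover, truncated to values in $[-1,1]$, and return an element that fits all labels within $\epsilon/4$. An element with $L^1(\mu)$-error above $3\epsilon/4$ fails this test on each sample with probability at least $\epsilon/4$. The expected error is thus at most $3\epsilon/4+2^{1+\cH(\Loc_\Lambda;\epsilon/4)}e^{-M\epsilon/4}$. This gives the upper bound.

For the lower bound, take $k,L$ as in the last proof. Let $\mu$ be uniform on the inputs $v_\nu$ of Proposition \ref{prop:lower}, and let the table $b$ be uniformly random. If $M\le2^{kL}/2$, then at least half of the inputs are unobserved. On each of them the expected error is at least $5\epsilon/2$. Hence $\cS_\Lambda(\epsilon)>2^{kL}/2$, and \eqref{eq:count} applies.
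\end{proof}

\section{The local states of a stable problem}\label{sec:tiles}

In this section and the next, we fix a $\Lambda$-stable local problem. Let $Q=Q(z,r)$ be the open cube with center $z$ and side $2r$. We call $r$ its radius, and write $tQ=Q(z,tr)$. For an open set $O$, define $\res_O$ like $\res$, but using only test functions that vanish almost everywhere outside $O$. Then $\res_O(U)$ is the norm of an orthogonal projection of $U$, and
\begin{equation}\label{eq:reslocal}
\res_O(U)=\res_O(U-U_v)\le\|U-U_v\|_O .
\end{equation}
Finite vectors carry the maximum norm.

\subsection{Determining functionals}

The first lemma says that a bounded number of linear measurements locates the solution inside a cube, up to a small relative error. The number does not depend on the size of the cube. Such statements go back to the determining modes of \cite{FP}. Our proof replaces the Caccioppoli inequality by the observation that admissible fields can be cut and pasted.

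\begin{lemma}\label{lem:signature}
Let $\theta\in(0,1)$. There is an integer $N$ with $2\Lambda\le N\le(\Lambda/\theta)^C$ such that the following holds. For each cube $Q$ of radius $r\le1/8$, there is a linear map $\Sigma_Q$ from fields to $\R^N$, with $|\Sigma_Qw|\le\|w\|_{2Q}$, such that
\begin{equation}\label{eq:signature}
\|U-U_v\|_Q\le\theta\|U-U_v\|_{2Q}+N\res_{2Q}(U)+N|\Sigma_Q(U-U_v)|
\end{equation}
for every $v\in\cB$ and every field $U$ that is $v$-admissible on $2Q$.
\end{lemma}

We call $\Sigma_QU$ the \emph{signature} of $U$ on $Q$.

\begin{proof}
Let $k=\lceil4\Lambda^2/\theta^2\rceil$. Divide $2Q\setminus Q$ into concentric shells $S_1,\dots,S_k$ of width $r/k$, and let $Q_i\supset Q$ be the cube enclosed by $S_i$. Choose a Lipschitz function $0\le\chi_i\le1$ that equals $1$ on $Q_i$, vanishes outside $\overline{Q_i\cup S_i}$, and has gradient of length at most $k/r$.

Divide $2Q$ into $(2k)^d$ congruent cubes. Let $W_0$ consist of the $\phi\in W$ with mean zero on each of them. The Poincar\'e inequality gives $\|\phi\|_{2Q}\le\frac{2r}{\pi k}\|\nabla\phi\|$ on $W_0$, and hence
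\begin{equation}\label{eq:commutator}
\|\phi\otimes\nabla\chi_i\|\le\|D\phi\|\qquad(\phi\in W_0).
\end{equation}
Let $(\phi_a)$ be an $H^1$-orthonormal basis of the orthogonal complement of $W_0$ in $W$. It has at most $m(2k)^d$ elements. Set $N=mk(2k)^d$, and let $\Sigma_Qw$ be the list of all numbers $\langle\chi_iw,D\phi_a\rangle$, padded with zeros.

Now let $w=U-U_v$, and choose $i$ with $\|w\|_{S_i}\le k^{-1/2}\|w\|_{2Q}$. The field $U_v+1_{Q_i}w$ is $v$-admissible. By \eqref{eq:stable},
\[
\|w\|_Q\le\Lambda\res(1_{Q_i}w)\le\Lambda\res(\chi_iw)+\Lambda\|w\|_{S_i}.
\]
Let $\phi\in W_0$ with $\|D\phi\|\le1$. We have $\chi_iD\phi=D(\chi_i\phi)-(0,\phi\otimes\nabla\chi_i)$. The function $\chi_i\phi$ lies in $W$, vanishes outside $2Q$, and has $H^1$-norm at most $2$ by \eqref{eq:commutator}. Therefore
\[
\langle\chi_iw,D\phi\rangle\le2\res_{2Q}(U)+\|w\|_{S_i}.
\]
For $\phi$ in the unit ball of the complement of $W_0$, the left side is at most $(m(2k)^d)^{1/2}|\Sigma_Qw|$. Adding the two contributions gives
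\[
\|w\|_Q\le2\Lambda k^{-1/2}\|w\|_{2Q}+2\Lambda\res_{2Q}(U)+\Lambda(m(2k)^d)^{1/2}|\Sigma_Qw| ,
\]
which implies \eqref{eq:signature}.
\end{proof}

\subsection{Tiles and mosaics}

Let $n\ge4\Lambda$ be a power of two. Let $\cV_n\subset\cB$ be the set of continuous piecewise multilinear functions on the grid of mesh $1/n$, with nodal values in $n^{-1}\Z^\ell\cap[-1,1]^\ell$. We also use a finer grid, and an accuracy parameter:
\[
h=n^{-2},\qquad\delta=n^{-2d-2}.
\]
A \emph{cell} is a cell $\omega$ of the grid of mesh $h$, and $z_\omega$ is one of its corners. The \emph{type} of $v\in\cV_n$ at $\omega$ is the list of the at most $4^d$ nodal values that determine $v$ on $Q(z_\omega,1/n)$. There are at most $n^C$ types.

\begin{proposition}\label{prop:tiles}
For every cell $\omega$ and every type, there is a set of at most $n^{\Lambda^C}$ fields, called \emph{tiles}, with the following properties. Each tile is $1_\omega U_{v'}$ for some $v'\in\cV_n$ of that type. For each $v\in\cV_n$ of that type, some tile $\tau$ satisfies $\|U_v-\tau\|_\omega\le n^{-3d-2}$.
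\end{proposition}

\begin{proof}
We iterate Lemma \ref{lem:signature} over scales, much as in dimension bounds for harmonic functions of polynomial growth \cite{CM}. Take $\theta=2^{-3d-4}$, so that $N\le\Lambda^C$. Let $Q$ be centered at $z_\omega$, with $2Q\subset Q(z_\omega,1/n)$.

Suppose that the solutions for a family of inputs of the given type have diameter at most $\rho$ in $L^2(2Q)$. Their signatures lie in a box of side $\rho$. Divide it into $\lceil N/\theta\rceil^N$ boxes of side at most $\theta\rho/N$, and split the family accordingly. If $v,v'$ are in the same part, then $U_{v'}$ is $v$-admissible on $2Q$ and has residual zero. By \eqref{eq:signature}, $\|U_{v'}-U_v\|_Q\le2\theta\rho$.

Start with $2Q=Q(z_\omega,1/n)$ and $\rho=2\Lambda$, and repeat this step $\log_2n$ times, halving the cube each time. The last cube is $Q(z_\omega,h)\supset\omega$. We obtain at most $\lceil N/\theta\rceil^{N\log_2n}\le n^{\Lambda^C}$ parts. Each has diameter at most $2\Lambda n^{-3d-3}\le n^{-3d-2}$ on $\omega$. Take one tile from each nonempty part.
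\end{proof}

A \emph{mosaic} for $v\in\cV_n$ is a sum of tiles, one for each cell, taken from the set belonging to the type of $v$ at that cell. We will use three facts:
\begin{itemize}
\item every mosaic is $v$-admissible;
\item pasting mosaics together along cell boundaries gives a mosaic;
\item some mosaic is within $h^{-d/2}n^{-3d-2}=\delta$ of $U_v$.
\end{itemize}

\section{Assembling the solution by list decoding}\label{sec:decode}

By stability, it suffices to find a mosaic with small residual. There are exponentially many mosaics, however, and the tile sets have no convexity. The following result is the main step towards Theorem \ref{thm:main}.

\begin{proposition}\label{prop:circuit}
Let $n\ge\Lambda^{C}$ be a power of two, with $C$ sufficiently large. There is a Boolean circuit of size $n^{\Lambda^{C'}}$ which, given the nodal values of $v\in\cV_n$, outputs the indicator vector of the tiles of a mosaic $U$ with $\|U-U_v\|\le1/n$.
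\end{proposition}

The solution on a cube is not determined by the input there. We therefore compute a short list of local improvements, one of which is correct. Combining the lists from smaller cubes increases both the accuracy and the length of the list. Lemma \ref{lem:signature} then allows us to shorten it again.

\subsection{Parameters and tables}

Let $N$ and $\Sigma_Q$ be given by Lemma \ref{lem:signature} with $\theta=4^{-d}/8$. Let $\eta$ be the largest power of two not exceeding $4^{-d}/(14N)$, and set
\[
j=1+\log_2(1/\eta),\qquad A=(9/\eta)^N .
\]
Each of $N$, $1/\eta$, $4^j$ and $\log A$ is at most $\Lambda^C$. We require $n\ge1/\eta$.

A \emph{grid cube} has center in $h\Z^d$ and radius $2^ih\le1/4$ for some integer $i\ge0$. If its radius is $1/4$, we read $2Q$ and $4Q$ as $\T^d$.

For each grid cube $Q$ we store, to $C\log n$ binary places:
\begin{itemize}
\item the inner products of all pairs of tiles in $L^2(2Q)$;
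\item their inner products for the Hilbert seminorm $\res_{2Q}$;
\item the signatures of all tiles on $Q$, if the radius of $Q$ is at most $1/8$.
\end{itemize}
The tables have total length $n^{\Lambda^C}$ and do not depend on $v$. A mosaic is a sum of $h^{-d}$ tiles. For mosaics $U,U'$, the tables therefore give $\|U'-U\|_{2Q}$, $\res_{2Q}(U')$ and $\Sigma_Q(U'-U)$ with error at most $\delta$. We call these approximations the \emph{computed} values.

\subsection{The recursion}

Fix $v\in\cV_n$. We define two procedures. Each takes a grid cube $Q$ of radius $r$, a mosaic $U$, and a power of two $\rho$ with
\begin{equation}\label{eq:floor}
\rho\ge\eta^{-1}\delta\,(r/h)^d .
\end{equation}
In particular, $\delta\le\eta\rho$. A call is \emph{justified} if $\|U-U_v\|_{4Q}\le\rho$. The procedures cannot check whether this is the case.

\para{$\textsc{Generate}(Q,U,\rho)$}
If $r<4^jh$, return all mosaics that agree with $U$ outside $2Q$. Otherwise, divide $2Q$ into $(2\cdot4^j)^d$ grid cubes $q$ of radius $4^{-j}r$. For each $q$, form a list as follows:
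\begin{enumerate}[(1)]
\item Start from the list $\{U\}$.
\item For $i=1,\dots,j$ in turn, replace each member $U'$ of the list by the output of $\textsc{Refine}(4^{j-i}q,\,U',\,4^{-d(i-1)}\rho)$.
\end{enumerate}
Return all mosaics that agree with $U$ outside $2Q$ and, on each $q$, with a member of the final list for $q$.

\para{$\textsc{Refine}(Q,U,\rho)$, for $r\le1/16$}
Call $\textsc{Generate}(Q,U,\rho)$. Keep those outputs $U'$ whose computed values satisfy
\begin{equation}\label{eq:tests}
\|U'-U\|_{2Q}\le2\rho,\qquad\res_{2Q}(U')\le2\eta\rho .
\end{equation}
Group them by the box of the lattice $\eta\rho\Z^N$ that contains the computed $\Sigma_Q(U'-U)$. Return one mosaic from each nonempty group.

\medskip
The cube $4^{j-i}q$ has radius $4^{-i}r$. Thus the recursive calls satisfy \eqref{eq:floor}, and the recursion terminates.

\begin{lemma}\label{lem:list}
$\textsc{Refine}$ always returns at most $A$ mosaics. If a call is justified, then
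\begin{enumerate}[(a)]
\item $\textsc{Generate}$ returns some $U^\circ$ with $\|U^\circ-U_v\|_{2Q}\le\eta\rho$;
\item $\textsc{Refine}$ returns some $U'$ with $\|U'-U_v\|_Q\le4^{-d}\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first test in \eqref{eq:tests} confines the computed signatures to $[-4\rho,4\rho]^N$. Hence there are at most $A$ groups. We prove (a) and (b) together, by induction on $r$.

(a) If $r<4^jh$, use the mosaic that is within $\delta\le\eta\rho$ of $U_v$. Otherwise, $4^jq\subset4Q$ for each $q$, so the first call for $q$ is justified. By (b) for smaller cubes, the list after step $i$ has a member with error at most $4^{-di}\rho$ on $4^{j-i}q$. This member justifies one of the calls in the next step. The final list for $q$ therefore has a member with error at most $4^{-dj}\rho$ on $q$. Pasting these members gives an output whose error on $2Q$ is at most
\[
(2\cdot4^j)^{d/2}\,4^{-dj}\rho=2^{-d(j-1/2)}\rho\le\eta\rho .
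\]

(b) Let $U^\circ$ be as in (a). We have $\|U^\circ-U\|_{2Q}\le(1+\eta)\rho$, and \eqref{eq:reslocal} gives $\res_{2Q}(U^\circ)\le\eta\rho$. So $U^\circ$ passes both tests. Let $U'$ be the mosaic returned from its group. Allowing for the errors in the computed values,
\[
\|U'-U_v\|_{2Q}\le4\rho,\qquad\res_{2Q}(U')\le3\eta\rho,\qquad|\Sigma_Q(U'-U^\circ)|\le3\eta\rho .
\]
Also $|\Sigma_Q(U^\circ-U_v)|\le\eta\rho$. Since $U'$ is admissible, Lemma \ref{lem:signature} gives
\[
\|U'-U_v\|_Q\le4\theta\rho+7N\eta\rho\le4^{-d}\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:circuit}]
Every mosaic satisfies $\|U-U_v\|\le\Lambda h^{-d/2}+\Lambda\le n^{d+1}$. Start with any mosaic and $\rho=n^{d+1}$.

Suppose that $\|U-U_v\|\le\rho$, with $\rho\ge1/n$. Call $\textsc{Generate}$ on a cube of radius $1/4$. Condition \eqref{eq:floor} holds because $\eta^{-1}\delta h^{-d}\le1/n$. Choose the output $U'$ with the smallest computed residual on $\T^d$. By Lemma \ref{lem:list}(a), $\res(U')\le\eta\rho+2\delta\le3\eta\rho$. Stability gives
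\[
\|U'-U_v\|\le3\Lambda\eta\rho\le\rho/2 .
\]
After $(d+2)\log_2n$ such rounds, the error is at most $1/n$.

It remains to bound the cost, including that of unjustified calls. If $r<4^jh$, then $2Q$ has at most $4^{(j+1)d}\le\Lambda^C$ cells, so $\textsc{Generate}$ returns at most $n^{\Lambda^C}$ mosaics. Otherwise it makes at most $jA^j(2\cdot4^j)^d$ recursive calls and returns at most $A^{j(2\cdot4^j)^d}$ mosaics. Both numbers are at most $2^{\Lambda^C}$.

Each recursive call reduces the radius by a factor of at least $4$, so the depth of the recursion is at most $\log_2n$. There are thus at most $n^{\Lambda^C}$ calls in total. Each takes $n^{\Lambda^C}$ bit operations, apart from its own recursive calls.

The whole computation is performed by one fixed Turing machine, which receives the tables, the parameters and the nodal values. A computation of length $t$ is simulated by a Boolean circuit of size polynomial in $t$ \cite[Theorem 6.6]{AB}. Hard-wiring the tables and parameters gives the required circuit.
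\end{proof}

\section{A lower bound on the metric entropy}\label{sec:lower}

In this section $d=\ell=2$, and all constants are absolute. We construct local problems that read a table with $2^{kL}$ entries while attenuating the signal only by $56^{-L}$.

\begin{proposition}\label{prop:lower}
Let $m=68$. There is an absolute constant $C_0\ge4$ with the following property. For all integers $k\ge2$ and $L\ge1$, there are distinct inputs $v_\nu\in\cK$, indexed by $\nu\in\{\pm\}^{kL}$, such that for every table $b=(b_\nu)$ of zeros and ones, some $\cG_b\in\Loc_{k^{C_0}}$ satisfies
\[
\cG_b(v_\nu)=b_\nu\,\frac{56^{-L}}{24k}\qquad\text{for all }\nu .
\]
\end{proposition}

The stability constant must be independent of $L$. Sending the input to all entries of the table would spread its energy too thinly. We instead route it to a single entry, by maps that are contractions.

\subsection{A contractive routing circuit}

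Let $[\,\cdot\,]_t$ denote coordinatewise truncation to $[-t,t]$. It satisfies $|[z]_t-[z']_{t'}|\le\max(|z-z'|,|t-t'|)$. Set $\kappa=2^{-1/k}$ and
\[
F(t,z)=\tfrac1{14}\big([8z-6t]_{|t|},\ 4z-3t\big).
\]
The map $F:\R^2\to\R^2$ is $1$-Lipschitz for the maximum norm, and $F(0)=0$.

Consider the binary tree of depth $T=kL$, whose nodes are strings of signs. Each node has a state $X=(X_1,\dots,X_k)$, with $X_i=(t_i,z_i)\in\R^2$. At depth $\tau<T$, let $j(\tau)=1+(\tau\bmod k)$. Let $F_\tau=F$ if $j(\tau)=k$, and let $F_\tau$ be the identity otherwise. The two children of a node of depth $\tau$ receive the states
\begin{equation}\label{eq:route}
X_i^\pm=\kappa\,F_\tau\big([X_i]_{(\pm t_{j(\tau)})_+}\big),\qquad i=1,\dots,k .
\end{equation}
For any two states $X,Y$,
\begin{equation}\label{eq:contract}
|X^+-Y^+|+|X^--Y^-|\le\kappa|X-Y| .
\end{equation}
To check this, let $t,t'$ be the entries of $X,Y$ that control the step. If $tt'\ge0$, then one term on the left vanishes and the other is at most $\kappa|X-Y|$. If $tt'<0$, then the sum is at most $\kappa(|t|+|t'|)=\kappa|t-t'|$.

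Each node also has an output. At a leaf $\nu$ it is $o_\nu=b_\nu|t_1|$. At the other nodes it is $o_\nu=\kappa\max(o_{\nu+},o_{\nu-})$. By \eqref{eq:contract}, the output at the root is a $1$-Lipschitz function of the root state, and it vanishes at $0$.

\begin{lemma}\label{lem:address}
For each leaf $\nu$ and each $a>0$, there is a root state $X$ with $|X|\le a$, independent of $b$, for which the output at the root is $b_\nu\,a\,56^{-L}$.
\end{lemma}

\begin{proof}
For a finite nonempty sign sequence $\omega$, put $y(\omega)=3\sum_l4^{-l}\omega_l$. Then $1/2\le|y(\omega)|\le1$, and $y(\omega)$ has the sign $\omega_1$. Let $E(\omega)=(\omega_1,y(\omega))$. If $\omega$ has at least two entries and $\omega'$ is obtained by deleting the first, then
\[
F(aE(\omega))=\tfrac a{14}E(\omega').
\]
Take $X_i=aE(\nu_i,\nu_{k+i},\dots,\nu_{(L-1)k+i},+)$. In such a state, all $t_i$ have the same modulus, which bounds all $|z_i|$. Truncation in \eqref{eq:route} therefore leaves the state unchanged for one child and gives zero for the other. Every $k$ steps, $F$ advances all $k$ sequences by one entry.

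The nonzero state thus follows the path to $\nu$, and arrives with $|t_1|=a\kappa^T14^{-L}$. The way back contributes another factor $\kappa^T$, and $\kappa^{2T}=4^{-L}$.
\end{proof}

\subsection{Layout in the plane}

Assign the interval $(0,1/8)$ to the root, and assign the two halves of the interval of a node to its children. A node $\nu$ of depth $\tau$ then has an interval $I_\nu$ of length $r=r_\nu=2^{-\tau}/8$. Let $\bar\nu$ be its parent, with $I_{\bar\nu}=I_\nu$ at the root. Divide $I_\nu$ into $k$ equal parts, and let $I_{\nu,i}$ be the middle third of the $i$-th part. We associate with $\nu$ the following open rectangles, called \emph{wires}:
\begin{align*}
\mathsf V_{\nu,i}&=I_{\nu,i}\times(r,4r), &
\mathsf H_{\nu,i}&=I_\nu\times\big(r+\tfrac{(i-1)r}k,\ r+\tfrac{ir}k\big),\\
\mathsf B_\nu&=I_\nu\times(r,2r), &
\mathsf M_\nu&=I_{\bar\nu}\times(r,4r).
\end{align*}
Each wire $R$ carries a value $X_R\in\R^2$, determined by a \emph{gate} from at most two other wires:
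\begin{itemize}
\item $\mathsf H_{\nu,i}$ copies $\mathsf V_{\nu,i}$, and $\mathsf B_\nu$ copies $\mathsf H_{\nu,j(\tau)}$, where we set $j(T)=1$.
\item For $\nu$ other than the root, $\mathsf V_{\nu,i}$ applies \eqref{eq:route}. It reads $X_i$ from $\mathsf H_{\bar\nu,i}$ and the controlling entry from $\mathsf B_{\bar\nu}$.
\item $\mathsf M_\nu$ carries $(o_\nu,0)$. It reads $\mathsf M_{\nu+}$ and $\mathsf M_{\nu-}$, or $\mathsf H_{\nu,1}$ if $\nu$ is a leaf.
\item The root wires $R_i=\mathsf V_{\emptyset,i}$ carry the means of the input $v$ over $R_i$.
\end{itemize}
All gates are $1$-Lipschitz for the maximum norm, and each wire is read by at most $Ck$ others. A wire of $\nu$ has aspect ratio at most $9k$ and area at most $6r^2$. Its intersection with all the wires that it reads, called its \emph{gate region}, has area at least $r^2/(3k^2)$.

Color each wire by its letter, the parity of the depth of $\nu$, and the last sign of $\nu$ (taken to be $+$ at the root). There are $16$ colors, and wires of the same color are disjoint.

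Let $X_R^*$ be the values determined by $v$, and let $\cG_b(v)$ be the output at the root. Then $\cG_b\in\Lip_1(\cB;\R)$. The root wires are $1/(12k)$ apart. Any root state with $|X|\le1/(24k)$ is therefore produced by a $1$-Lipschitz, piecewise linear input that depends only on $x_1$. Such an input lies in $\cK$. Lemma \ref{lem:address} now gives the inputs $v_\nu$ and the values claimed in Proposition \ref{prop:lower}.

In the rest of the section, $\lesssim$ means $\le$ up to a factor $k^C$.

\begin{lemma}\label{lem:discrete}
Suppose that values $(X_R)$ satisfy the gate equations, including those at the root, with additive defects $(e_R)$. Then
\[
\sum_R|X_R-X_R^*|^2\lesssim\sum_R|e_R|^2 .
\]
\end{lemma}

\begin{proof}
For each node, take the largest error among its $\mathsf V$-wires. Let $\Delta_\tau$ be the $\ell^2$-norm of these errors over the nodes of depth $\tau$. Define $\Delta'_\tau$ in the same way for the $\mathsf M$-wires. Let $e_\tau$ be the $\ell^2$-norm of all defects at depth $\tau$.

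The $\mathsf H$- and $\mathsf B$-wires differ from copies of $\mathsf V$-wires by at most two defects. By \eqref{eq:contract} and the definition of the outputs,
\begin{align*}
\Delta_0&\le e_0, & \Delta_{\tau+1}&\le\kappa\Delta_\tau+C(e_\tau+e_{\tau+1}),\\
\Delta'_T&\le\Delta_T+2e_T, & \Delta'_\tau&\le\kappa\Delta'_{\tau+1}+e_\tau .
\end{align*}
Since $(1-\kappa)^{-1}\le Ck$, Young's convolution inequality gives $\sum_\tau(\Delta_\tau^2+\Delta_\tau'^2)\lesssim\sum_\tau e_\tau^2$. Each node has $2k+2$ wires, and the claim follows.
\end{proof}

\subsection{Realization as a local problem}

For each color $\gamma$, let $\Omega_\gamma$ be the union of its wires. Let $\Omega=\bigcup_iR_i$. The unknowns are functions $u_\gamma:\T^2\to\R^2$ that vanish outside $\Omega_\gamma$, and two vector fields $p^1,p^2$ that vanish outside $\Omega$. On a wire $R$ of node $\nu$ and color $\gamma$, write $X_R(x)=r_\nu u_\gamma(x)$.

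The field $U$ has the following $64+2+2$ rows $(g,\sigma)$. Here $a,i'\in\{1,2\}$, the $\mathbf e_{i'}$ are the unit vectors, and $\perp$ is rotation by a right angle.
\begin{center}
\begin{tabular}{l|l|l}
Row & Test space & Meaning\\ \hline
$(0,\ u_\gamma^a\mathbf e_{i'})$ & $H^1_0(\Omega_\gamma)$ & $u_\gamma$ is constant on each wire\\
$\big(\sum_i1_{R_i}(X^a_{R_i}-v^a),\ p^a\big)$ & $H^1(\T^2)$ & $\dv p^a=X^a_{R_i}-v^a$, no flux\\
$(0,\ (p^a)^\perp)$ & $H^1_0(\Omega)$ & $\curl p^a=0$ in $\Omega$
\end{tabular}
\end{center}
Let $W$ be the product of these test spaces. Let $\cC(x,v(x))$ consist of all values of the displayed form that satisfy, at the point $x$, the equation of every non-root gate whose gate region contains $x$. These are pointwise conditions, so we have defined a local problem.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
It remains to show that this problem is $k^{C_0}$-stable and has $\cG_b$ as an observable.

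\emph{The solution.} Take $X_R\equiv X_R^*$ on each wire. On $R_i$, let $p^{*a}$ be the gradient of a Neumann solution of $\Delta\psi=X^{*a}_{R_i}-v^a$. This exists because the right side has mean zero. We obtain a solution $U_v$.

The zero wire values violate only the root equations. So Lemma \ref{lem:discrete} gives $\sum_R|X_R^*|^2\lesssim1$, and hence $\|U_v\|\lesssim1$. Moreover, $\cG_b(v)$ is the mean of the first entry of $X_{\mathsf M_\emptyset}$. This is a linear functional of $U_v$ of norm at most $C$.

\emph{The wires.} Let $U$ be admissible, with residual $\varrho$. Let $\bar X_R$ be the mean of $X_R$ over $R$, and $\osc_R^2$ the mean of $|X_R-\bar X_R|^2$.

On the unit square, each $f\in L^2$ of mean zero equals $\dv\phi$ for some $\phi\in H_0^1$ with $\|\nabla\phi\|\le C\|f\|$ \cite[Section III.3]{G}. After an affine change of variables, the same holds on each wire with constant $Ck$. Apply this to each component of $u_\gamma$ minus its mean, and use the sum of the resulting functions $\phi$ to test the first group of rows. Since wires of one color are disjoint, we get
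\begin{equation}\label{eq:osc}
\sum_R\osc_R^2\lesssim\varrho^2 .
\end{equation}

\emph{The gates.} Each non-root gate equation holds pointwise on its gate region. That region fills a fraction at least $c/k^2$ of every wire involved, and the gate is Lipschitz. Averaging over the region shows that the means $\bar X_R$ satisfy the gate equation with defect
\[
|e_R|\lesssim\osc_R+\sum_{R'\text{ read by }R}\osc_{R'} .
\]
By reflection and cut-off, each $\alpha\in H^1(R_i)$ extends to a function in $H^1(\T^2)$ that vanishes on the other root wires and has norm $\lesssim\|\alpha\|_{H^1(R_i)}$. Testing the second group of rows with the extension of $\alpha=1$ gives $|\bar X_{R_i}-X^*_{R_i}|\lesssim\varrho$.

Together with \eqref{eq:osc}, this shows $\sum_R|e_R|^2\lesssim\varrho^2$. By Lemma \ref{lem:discrete} and \eqref{eq:osc},
\begin{equation}\label{eq:wires}
\sum_\gamma\|u_\gamma-u_\gamma^*\|^2\le C\sum_R\big(|\bar X_R-X_R^*|^2+\osc_R^2\big)\lesssim\varrho^2 .
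\end{equation}

\emph{The fluxes.} On $R_i$, use the orthogonal Helmholtz decomposition
\[
p^a-p^{*a}=\nabla\alpha+(\nabla\beta)^\perp,
\]
where $\beta\in H^1_0(R_i)$ and $\alpha\in H^1(R_i)$ has mean zero. Testing the third group of rows of $U-U_v$ with $\beta$ gives $\|\nabla\beta\|\le C\varrho$. Testing the second group with the extension of $\alpha$ gives $\|\nabla\alpha\|\lesssim\varrho$, by \eqref{eq:wires} and the Poincar\'e inequality.

Summing over the $k$ root wires and adding \eqref{eq:wires}, we obtain $\|U-U_v\|\lesssim\varrho$. None of the constants depends on $L$, $b$ or $v$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The curse of parametric complexity in \cite{L} concerns operators constrained only by a Lipschitz bound. We have shown that it disappears when the operator is an observable of a local problem with a residual error estimate. This hypothesis refers neither to an architecture nor to a numerical method, and it requires no smoothness. The price is an exponent polynomial in the stability constant, and Theorem \ref{thm:entropy} shows that this price cannot be avoided.

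Several questions remain. The powers of $\Lambda$ in our two bounds differ. The lower bound uses a system with intricate test spaces, and does not determine the exponent for a scalar equation. Our hypothesis is sufficient for efficient approximation of an individual operator, but we do not claim that it is necessary. Estimate \eqref{eq:stable} is of elliptic type, so evolution problems would need a different formulation. Finally, the networks are built from tables that depend on the problem. Corollary \ref{cor:samples} bounds the data needed to learn the operator, but not the time needed for training.

\appendix

\section{From Boolean circuits to ReLU networks}\label{app:relu}

Gate-by-gate emulation of circuits is standard; see \cite{KBK}. Rounding is discontinuous, so we average over shifted roundings. A related shifting device is used in \cite{LSYZ}.

\begin{lemma}\label{lem:relu}
Suppose that a Boolean circuit of size $Z$ computes $f:(n^{-1}\Z\cap[-1,1])^p\to\{0,1\}^J$. For every integer $S\ge p$, there is a ReLU network $\psi$, encoded by $(2ZSJnp)^C$ bits, with the following property. For each $y\in[-1,1]^p$, the value $\psi(y)$ is the average of $S$ vectors in $[0,1]^J$, of which at least $S-p$ have the form $f(\bar y)$ with $|\bar y-y|\le1/n$.
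\end{lemma}

\begin{proof}
For integers $0\le a<S$ and $-n\le i<n$, define
\[
\beta_{i,a}(t)=(nSt-iS-a)_+-(nSt-iS-a-1)_+\in[0,1].
\]
For fixed $t\in[-1,1]$, this number lies in $\{0,1\}$ for all but at most one pair $(i,a)$. If it does so for a given $a$ and all $i$, then these bits form the unary code of
\[
\bar t=-1+\frac1n\sum_i\beta_{i,a}(t),\qquad\text{and}\qquad|\bar t-t|\le1/n .
\]
Modify the circuit to accept unary codes, and express it with NAND gates. Realize each gate by $1-(x+x'-1)_+$, which maps $[0,1]^2$ into $[0,1]$. Use one copy of the circuit for each $a$, and average the outputs. Each of the $p$ coordinates of $y$ can spoil at most one copy. All weights are rational with $O(\log(2nS))$ bits, and the size bound follows.
\end{proof}

\section{Quasilinear systems as local problems}\label{app:pde}

We verify the claim of Example \ref{ex:pde}. Introduce $p=(p_1,\dots,p_d)$ in place of $\nabla u$, and take $W=H^1$. The admissible fields are those with rows
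\[
\big(b(x,v,u,p),\,a(x,v,u,p)\big),\qquad
(p_i,\ u\otimes\mathbf e_i),\qquad
(0,\ p_i\otimes\mathbf e_j-p_j\otimes\mathbf e_i),
\]
for $1\le i,j\le d$. This is a pointwise condition. The three groups of balance laws express the equation, $p=\nabla u$, and $\curl p=0$. The choice $(u,p)=(u_v,\nabla u_v)$ gives a solution $U_v$ of norm at most $C\lambda^2$.

Let $U$ be admissible with residual $\varrho$. Then
\[
\|\nabla u-p\|_{H^{-1}}+\|\curl p\|_{H^{-1}}\le C\varrho .
\]
Let $\nabla\tilde u$ be the $L^2$-projection of $p$ onto gradients, where $\tilde u$ has the same mean as $u$. By Fourier series,
\[
\|p-\nabla\tilde u\|\le C\big(|\hat p(0)|+\|\curl p\|_{H^{-1}}\big)\le C\varrho,
\qquad
\|u-\tilde u\|\le C\|\nabla u-\nabla\tilde u\|_{H^{-1}}\le C\varrho .
\]
Since $a,b$ are Lipschitz, $\|\mathcal A(\tilde u,v)\|_{H^{-1}}\le C\lambda\varrho$. By \eqref{eq:apost}, $\|\tilde u-u_v\|_{H^1}\le C\lambda^2\varrho$. Using the Lipschitz bound once more gives $\|U-U_v\|\le C\lambda^3\varrho$, which is \eqref{eq:stable}.

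\end{document}
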